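# A short proof of the BIOME identification theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $2q$-BIOME method of Albera, Ferréol, Comon and Chevalier identifies a linear mixture of independent sources from cumulants of order $2q$, $q\ge 2$. We give a short, self-contained proof of their main theorem under their assumptions. These are exact statistics, Gaussian noise, nonzero source cumulants of one sign, a mixing matrix without zero entries, and a virtual mixture of order $q-1$ with full column rank. The proof consists of a change of basis and one comparison of coefficients. It needs no uniqueness theorem for joint diagonalization, no separation of eigenvalues and no classification of product vectors.

*Key words:* Blind identification, Cumulants, Joint diagonalization, Underdetermined mixture, Khatri-Rao product.

## 1 Introduction

An antenna array records a linear combination of the signals that reach it, and Blind Identification asks for the coefficients of this combination, given the recordings alone. Higher order cumulants suit this task, because they ignore Gaussian noise and can resolve more sources than there are sensors. The BIOME method [1] arranges the cumulants of order $2q$ in a matrix, takes a square root, and jointly diagonalizes quotients of its blocks. Its main theorem [1, Theorem 1] states that, under the assumptions recalled in section 2, the result determines the mixing matrix up to the order and scale of its columns.

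### *Bibliographical survey*

The proof in [1] starts from the fact that two square roots of a matrix differ by a unitary factor. It then shows that the joint eigenvalues distinguish any two sources, invokes the uniqueness theorem for joint diagonalization of Belouchrani et al. [4], and ends with an index computation.

The underlying tensor decomposition is unique by Jennrich's theorem, reported by Harshman [7]; see also Leurgans et al. [10] and the survey [13]. The usual proof chooses combinations of slices whose quotient has distinct eigenvalues. Koiran and Oliveira [9, appendix B] give a proof by rank arguments instead. The shortest argument known to us is Kirkpatrick's [8], which simplifies one of Elby and Bub [6]. It rests on a lemma classifying the product vectors in the span of given product vectors, also found in Alfsen and Shultz [2, Lemma 2]. These results concern the decomposition, so a further step is needed to connect them with the matrices that BIOME computes.

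Two other ideas are borrowed here. Writing one basis of a signal subspace in terms of another, so that quotients of blocks become similar to diagonal matrices, is the principle of the ESPRIT method of Roy and Kailath [12]. Reading a common eigenvector as a vector of monomials in its eigenvalues is the principle of the root-finding method of Auzinger and Stetter [3], which Brachat et al. [5] apply to symmetric tensors.

### *Contribution*

We prove the theorem of [1] for every order and every arrangement treated there, including the fact that each step of the method can be carried out.

The earlier arguments separate the sources: they use non-collinearity to show that a certain linear combination has only one nonzero term. This step can be omitted. The vectors being combined are the values $k(a_p)$ of a single map $k$ at the steering vectors $a_p$, so that

$$c_p\,a_p=c_p\,\theta\ \text{ for all }p\quad\Longrightarrow\quad \sum_p c_p\,k(a_p)=\Big(\sum_p c_p\Big)k(\theta),$$

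however many $c_p$ are nonzero. Once the problem is written in the right basis, the left side is the eigenvector equation and the right side gives the theorem. The contribution is this shortcut and the resulting proof, and section 5.2 states what it saves.

Transposition, conjugation and conjugate transposition are written ${}^{\mathsf T}$, ${}^*$ and ${}^{\mathsf H}$. The Kronecker product is $\otimes$, with $z^{\otimes0}=1$. A matrix is called *injective* if it has full column rank.

## 2 Assumptions and problem formulation

The observation is

$$x=As+\nu, \tag{1}$$

where $A=[a_1\cdots a_P]$ is a complex $N\times P$ matrix, $s$ contains the sources and $\nu$ is the noise. Fix integers $q\ge2$ and $0\le\ell\le q-1$. This includes the range $0\le\ell\le\lfloor q/2\rfloor$ used in [1]. For $z\in\mathbb C^N$, put

$$u(z)=z^{\otimes(q-1-\ell)}\otimes(z^*)^{\otimes\ell},\qquad k(z)=z\otimes u(z). \tag{2}$$

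The *virtual mixtures* of orders $q-1$ and $q$ are

$$U=[u(a_1)\cdots u(a_P)],\qquad K=[k(a_1)\cdots k(a_P)].$$

They are denoted $\mathcal A^\ell_{q-1}$ and $\mathcal A^\ell_q$ in [1]. Let $\kappa_p$ be the joint cumulant of $q$ copies of $s_p$ and $q$ copies of $s_p^*$. It is real, since conjugation only permutes its arguments. The assumptions are as follows.

- (**A1**) The sources have moments of order $2q$, and their cross-cumulants of that order vanish.
- (**A2**) The noise is Gaussian and independent of the sources.
- (**A3**) The $\kappa_p$ are nonzero and have a common sign $\epsilon$.
- (**A4**) $A$ has no zero entry and no two collinear columns.
- (**A5**) $U$ is injective.

The problem is to find the $a_p$, up to order and scale, from the exact cumulants of $x$. The stationarity and ergodicity assumptions of [1] serve to estimate these cumulants and play no part below.

## 3 Statistics of order $2q$

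For $i=(i_1,\dots,i_q)\in\{1,\dots,N\}^q$, let $X_i$ be the list

$$X_i=(x_{i_1},\dots,x_{i_{q-\ell}},\,x^*_{i_{q-\ell+1}},\dots,x^*_{i_q}).$$

Order the multi-indices lexicographically. The statistical matrix, denoted $\mathcal C^\ell_{2q,x}$ in [1], is the $N^q\times N^q$ matrix with entries

$$C(i,j)=\operatorname{Cum}\{X_i,X_j^*\}, \tag{3}$$

the joint cumulant of the $2q$ variables listed. For cyclostationary sources, $C$ and the $\kappa_p$ are replaced by their temporal means, as in [1].

## 4 The $2q$-BIOME method

### *4.1 The core equation*

Under (A1) and (A2), the multilinearity of cumulants gives

$$C=K\zeta K^{\mathsf H},\qquad \zeta=\operatorname{Diag}(\kappa_1,\dots,\kappa_P), \tag{4}$$

as checked in appendix A. Let $\Phi_n$ be the diagonal matrix formed from the $n$-th row of $A$. By (2), $K$ is the vertical stack of the $N$ blocks $U\Phi_1,\dots,U\Phi_N$.

### *4.2 The steps of the method*

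**Step 1** Form $F=E|L|^{1/2}$, where the diagonal matrix $L$ holds the $P$ eigenvalues of $C$ of largest modulus and $E$ holds corresponding orthonormal eigenvectors.

**Step 2** Cut $F$ into $N$ consecutive blocks $\Gamma_n$ of size $N^{q-1}\times P$. Form $\Theta_{mn}=\Gamma_m^\sharp\Gamma_n$, where $\Gamma_m^\sharp=(\Gamma_m^{\mathsf H}\Gamma_m)^{-1}\Gamma_m^{\mathsf H}$.

**Step 3** Choose a unitary $V$ such that $V^{\mathsf H}\Theta_{mn}V$ is diagonal for all $m\ne n$. Call the columns of $FV$ $b_1,\dots,b_P$.

**Step 4** Cut $b_p$ into $N^{q-2}$ consecutive pieces of length $N^2$, and write each piece column by column into an $N\times N$ matrix $B$. Let $\Delta_p$ collect, over all these $B$, the matrices

$$\begin{cases}BB^{\mathsf H}\ \text{ and }\ (B^{\mathsf H}B)^*&\text{if }\ell=0,\\ B^*&\text{if }\ell=1,\\ (BB^{\mathsf H})^*\ \text{ and }\ B^{\mathsf H}B&\text{if }\ell\ge2.\end{cases} \tag{5}$$

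### *4.3 Identification of the virtual mixture*

Assume (A1)–(A5). Divide $a_p$ by its first entry and multiply $s_p$ by that entry. This leaves $x$, and hence every step of the method, unchanged. It multiplies $\kappa_p$ by a positive number and rescales the columns of $U$ and $K$, so the assumptions still hold. We may therefore suppose that $\Phi_1=I$.

**Proposition 1** *The matrices $C$ and $K$ have the same range, of dimension $P$. If the $P$ columns of a matrix $F$ span this range, then its blocks $\Gamma_n$ are injective, and there is an invertible $R$ such that*

$$F=KR,\qquad \Theta_{mn}=R^{-1}\Phi_m^{-1}\Phi_nR. \tag{6}$$

Indeed, $K$ is injective because its first block is $U$. Thus $\zeta K^{\mathsf H}$ is onto, and (4) gives the first claim. The columns of $F$ and those of $K$ are then two bases of one space, so $F=KR$ with $R$ invertible. Hence $\Gamma_n=U\Phi_nR$ is injective, and $\Gamma_n=\Gamma_m\,(R^{-1}\Phi_m^{-1}\Phi_nR)$. Multiplying on the left by $\Gamma_m^\sharp$ gives (6). ∎

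The method can now be carried out. By (A3) and (4), $\epsilon C$ is positive semidefinite of rank $P$. So the matrix $F$ of step 1 spans the range of $C$ and satisfies $FF^{\mathsf H}=\epsilon C$. Cancelling $K$ and $K^{\mathsf H}$ in this equality gives $RR^{\mathsf H}=\epsilon\zeta$. Therefore $R^{-1}(\epsilon\zeta)^{1/2}$ is unitary, and by (6) it is a valid choice in step 3.

**Proposition 2** *Let $F$ be as in proposition 1. Let $v\neq0$ satisfy $\Theta_{1n}v=\theta_nv$ for $2\le n\le N$, and put $\theta=(1,\theta_2,\dots,\theta_N)^{\mathsf T}$. Then $\theta$ is a column of $A$, and $Fv$ is a multiple of $k(\theta)$.*

To see this, put $c=Rv\ne0$. By (6), $\Phi_nc=\theta_nc$ for every $n$, with $\theta_1=1$. Read entry by entry, this says that $c_pa_p=c_p\theta$ for every $p$. So $a_p=\theta$ whenever $c_p\neq0$, which happens at least once, and

$$Fv=\sum_pc_p\,k(a_p)=\Big(\sum_pc_p\Big)k(\theta).\qquad∎$$

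Apply proposition 2 to the columns of any $V$ allowed in step 3. It gives scalars $\gamma_p$ and indices $\xi(p)$ with

$$b_p=\gamma_p\,k(a_{\xi(p)}),\qquad 1\le p\le P. \tag{7}$$

The $b_p$ are linearly independent, since $FV$ is injective. Hence every $\gamma_p$ is nonzero and $\xi$ is a permutation.

### *4.4 Identification of the mixture $A$*

**Theorem 1** *Let $q\ge2$ and $0\le\ell\le q-1$, and assume (A1)–(A5).*

*(i) Steps 1 to 4, applied to the exact matrix $C$, can be carried out: $\epsilon C$ is positive semidefinite of rank $P$, every $\Gamma_n$ is injective, and a unitary joint diagonalizer exists.*

*(ii) Whatever choices are made in these steps, there is a permutation $\xi$ such that every matrix of $\Delta_p$ is a nonzero multiple of $a_{\xi(p)}a_{\xi(p)}^{\mathsf H}$. The matrices of $\Delta_p$ therefore share their eigenvector for the eigenvalue of largest modulus, and it is $a_{\xi(p)}$ up to scale. Thus $A$ is identified up to the order and scale of its columns.*

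Part (i) was proved in section 4.3. Part (ii) is equation (7) after reshaping, which is written out in appendix B.

## 5 Identifiability

### *5.1 The role of the assumptions*

The common sign in (A3) served only to obtain a unitary diagonalizer. The non-collinearity in (A4) was not invoked at all. It is in any case a consequence of (A5), since collinear columns of $A$ give collinear columns of $U$. The same proof therefore yields the following variant.

**Proposition 3** *Assume (A1), (A2) and (A5), that $A$ has no zero entry, and that the $\kappa_p$ are nonzero, with arbitrary signs. In step 1, take any $F$ whose $P$ columns span the range of $C$. In step 3, require only that $V$ be invertible and that $V^{-1}\Theta_{1n}V$ be diagonal for $2\le n\le N$. Then such a $V$ exists, and theorem 1(ii) holds for each of them.*

Propositions 1 and 2 hold with unchanged proofs, and $V=R^{-1}$ is one solution. The derivation of (7) used only that the columns of $V$ are independent common eigenvectors of the $\Theta_{1n}$. ∎

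Conversely, the method as stated in section 4.2 is not defined without (A4) and (A5).

**Proposition 4** *Assume (A1)–(A3). If step 1, run with the true $P$, produces injective blocks $\Gamma_n$, then (A4) and (A5) hold.*

Here we do not normalize $A$. Since $\epsilon C$ is positive semidefinite of rank at most $P$, we still have $FF^{\mathsf H}=\epsilon C$. The $n$-th diagonal block of this equality reads

$$\Gamma_n\Gamma_n^{\mathsf H}=(U\Phi_n)\,\epsilon\zeta\,(U\Phi_n)^{\mathsf H}.$$

The left side has rank $P$, so $U$ is injective and each $\Phi_n$ is invertible. ∎

### *5.2 Comparison with earlier proofs*

Table 1 lists the auxiliary steps on which the earlier routes rely.

Table 1. Auxiliary steps used by each proof

| Step | Original [1] | Spectral [10] | Product vectors [8] | Here |
|---|---|---|---|---|
| Two square roots differ by a unitary factor | yes | no | yes | no |
| Choice of generic combinations of slices | no | yes | no | no |
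| Separation of sources by non-collinearity | yes | yes | yes | no |
| Uniqueness of the diagonalizer | yes | yes | no | no |
| Classification of product vectors | no | no | yes | no |

The change of basis in proposition 1 is standard. The spectral and product-vector routes also need it, or an equivalent, before they say anything about the matrices $\Theta_{mn}$. After it, they apply a uniqueness statement or a classification lemma, whereas the present proof only reads the eigenvector equation entry by entry.

The saving over [1] is thus several auxiliary results, one of them imported from [4]. The saving over the shortest combination of known arguments that we can assemble is smaller, namely the separation step and the lemma built on it. It is possible because $k(a_p)$ is determined by $a_p$. Jennrich's theorem and the lemmas of [2] and [8] also cover tensors without this symmetry, for which the shortcut is not available.

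## 6 Conclusion

Under (A1)–(A5) and with exact cumulants, the BIOME theorem follows from two observations. The square root of the statistical matrix is the virtual mixture in another basis. In that basis, the eigenvector equation says that every source contributing to a common eigenvector has the vector of eigenvalues as its normalized steering vector. The effect of estimation errors and the convergence of numerical joint diagonalization are separate questions, not addressed here.

## A Proof of the core equation (4)

Joint cumulants are symmetric and multilinear, they add over independent random vectors, and those of order greater than two vanish for a Gaussian vector [11]. Since $2q\ge4$, (A2) allows us to replace $x$ by $As$ in (3).

Expand each of the $2q$ arguments over the sources. By (A1), only the terms in which all arguments come from the same source $p$ remain. Such a term has $q$ conjugated and $q$ unconjugated arguments, so its cumulant is $\kappa_p$. Its coefficient is $K(i,p)$ from the list $X_i$, times $K(j,p)^*$ from the list $X_j^*$. Hence

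$$C(i,j)=\sum_p\kappa_p\,K(i,p)\,K(j,p)^*,$$

which is (4). The identity is linear in the $\kappa_p$, so it also holds for temporal means. ∎

## B Proof of theorem 1(ii)

Put $a=a_{\xi(p)}$, and let $y,z\in\{a,a^*\}$ be the last two Kronecker factors of $k(a)$, in that order. By (7), each piece of $b_p$ equals $y\otimes z$ times $\gamma_p$ times a product of $q-2$ entries of $a$ or $a^*$. These scalars are nonzero, so each $B$ is a nonzero multiple of $zy^{\mathsf T}$. Up to a nonzero factor, therefore,

$$B=aa^{\mathsf T}\ \ (\ell=0),\qquad B^*=aa^{\mathsf H}\ \ (\ell=1),\qquad B^*=aa^{\mathsf T}\ \ (\ell\ge2).$$

For $M=aa^{\mathsf T}$ we have $MM^{\mathsf H}=(M^{\mathsf H}M)^*=\|a\|^2aa^{\mathsf H}$. So every matrix in (5) equals $\mu\,aa^{\mathsf H}$ for some $\mu\ne0$. Its only nonzero eigenvalue is $\mu\|a\|^2$, and the corresponding eigenspace is spanned by $a$. ∎
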